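\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\sa}{\mathsf a}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\unif}{\mathsf{unif}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

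\title[Critical mixing for spiked matrix models]{Limit laws for the mixing time of Langevin dynamics for spiked matrix models at criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study spherical Langevin dynamics for a GOE matrix with a rank-one spike of strength $\theta$. For large $\theta$ and inverse temperature $\beta=\alpha/\theta$, Gheissari, Grant and Yu proved that the mixing time is of order $\log N$ if $\alpha<1$ and exponential in $N$ if $\alpha>1$. We resolve the transition itself, for every $\theta\ge0$. Throughout the critical window we identify the limit of the whole total-variation curve, from worst-case, symmetric and uniform initializations. For $\theta>1$ the window has width $N^{-1/2}$, and the mixing time divided by $\sqrt{N/(\theta^2-1)}$ converges in law to that of a one-dimensional diffusion in a random quartic potential. At and below the spectral threshold $\theta=1$ the window has width $N^{-1/3}$, and the mixing time divided by $N^{2/3}$ converges in law to that of an infinite-dimensional diffusion built from the stochastic Airy operator. Both results follow from one deterministic limit theorem for quadratic Hamiltonians, which allows arbitrary initializations.
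\end{abstract}

\maketitle

\section{Introduction}

A basic model for a weak signal hidden in high-dimensional noise is the spiked matrix
\begin{equation}\label{eq:model}
M=G+\frac{\theta}{N}vv^T .
\end{equation}
Here $G$ is an $N\times N$ GOE matrix with off-diagonal variance $1/N$, and $v$ is an independent uniform point of $\mathbf S_N=\mathbb S^{N-1}(\sqrt N)$. The top eigenvalue leaves the bulk at $\theta=1$, a phenomenon known as the BBP transition~\cite{BBP}. The Gibbs measure $\pi_\beta\propto e^{\beta H}$ of $H(x)=\frac12\langle x,Mx\rangle$ on $\mathbf S_N$ has its own transition at $\beta_c(\theta)=1/\max\{\theta,1\}$. This paper concerns the Langevin dynamics for $\pi_\beta$, that is, the diffusion $X_t$ on $\mathbf S_N$ with generator
\begin{equation}\label{eq:generator}
\tfrac1\beta\Delta_{\mathsf{Sp}}+\nabla_{\mathsf{Sp}}H\cdot\nabla_{\mathsf{Sp}} .
\end{equation}

Earlier work on this dynamics and its soft-constraint variants falls into two groups.
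\begin{enumerate}
\item[(a)] Mean-field descriptions follow the overlap and the energy. They are available on bounded time intervals~\cite{CD,BDG,LSS}. Chen, Giapitzakis and Shen~\cite{CGS} recently extended them to polynomial times for a discretized dynamics at fixed low temperature.
\item[(b)] Mixing estimates control the entire law of $X_t$. The closest work to ours is that of Gheissari, Grant and Yu~\cite{GGY}. They take $\beta=\alpha/\theta$ with $\alpha\neq1$ fixed and $\theta>\theta_0(\alpha)$. For $\alpha<1$ they show that the mixing time is $\Theta(\log N)$. For $\alpha>1$ they show that it is $e^{\Theta(N)}$, but only $\Theta(\log N)$ from initializations symmetric in the top eigenvector.
\end{enumerate}
The threshold $\theta_0(\alpha)$ diverges as $\alpha\to1$, so the theorem of~\cite{GGY} does not reach the transition for any value of $\theta$.

More is known at criticality about the statics, and about related spin systems. The critical free energy of the spherical model was studied in~\cite{BLW} for $\theta>1$, and in~\cite{JKOP} for $\theta<1$ and at the triple point $\theta=\beta=1$. Du and Huang~\cite{DH} described the critical overlap of the Sherrington--Kirkpatrick (SK) model through a conditioned Gaussian sequence built from the Airy points. For the Curie--Weiss model, Glauber dynamics in the critical window mixes in order $\sqrt N$ sweeps without cutoff~\cite{LLP,DLP}. Diffusions in a quartic potential go back to Dawson~\cite{Daw} as limits of critical mean-field dynamics, and total-variation profiles for degenerate one-dimensional potentials appear in~\cite{BCJ}. For the unspiked Ising SK model at $\beta=1$, recent preprints obtain the mixing time $N^{2/3+o(1)}$~\cite{OAI1} and scaling limits of the stationary and quench autocorrelations~\cite{OAI2,OAI3}.

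Here we determine the mixing of~\eqref{eq:generator} to first order along the entire critical line, and throughout the window around it. We obtain the limit of the distance to equilibrium at all times, and hence the limit law of the mixing time.
\begin{itemize}
\item Above the BBP threshold, one mode survives in the limit. For fixed $\theta>1$ the mixing time is of order $\sqrt N$, with a random constant.
\item At and below the BBP threshold, infinitely many modes survive, and the mixing time is of order $N^{2/3}$.
\end{itemize}

\subsection{Main Results}
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $M$. We use coordinates in a corresponding eigenbasis, and we allow $\theta$ and $\beta$ to depend on $N$.

\begin{definition}
For $\star\in\{\all,\sym,\unif\}$ let
\[
d_N^\star(t)=\sup_\mu\dtv\big(\p_\mu(X_t\in\cdot),\pi_\beta\big),\qquad \tmix^\star(\epsilon)=\inf\{t:d_N^\star(t)\le\epsilon\}.
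\]
The initial law $\mu$ is arbitrary for $\star=\all$, invariant under $x_1\mapsto-x_1$ for $\star=\sym$, and uniform for $\star=\unif$. Let $\Gap_N$ be the spectral gap of~\eqref{eq:generator}.

A \emph{profile} is a continuous nonincreasing function $D$ on $[0,\infty)$, with $D(0)=1$ and $D(\infty)=0$, which is strictly decreasing while it is positive.
\end{definition}

These quantities are random through $M$. The first limit is described by the diffusion
\begin{equation}\label{eq:quartic}
dx_t=(bx_t-x_t^3)\,dt+\sqrt2\,dB_t ,
\end{equation}
whose stationary law is $\nu_b\propto e^{-(x^2-b)^2/4}dx$. Let $D_b^\star(t)$ be the supremum of $\dtv(\p_\mu(x_t\in\cdot),\nu_b)$ over all $\mu$, over even $\mu$, or over $\mu=\delta_0$, respectively.

\begin{theorem}\label{thm:quartic}
Suppose that $\theta\to\theta_\infty\in[1,\infty)$ and $N^{1/3}(\theta-1)\to\infty$; any fixed $\theta>1$ is allowed. Let $\beta=\alpha/\theta$, where $(\alpha-1)\sqrt{N(1-\theta^{-2})}\to b_0\in\R$. With $\xi$ a standard Gaussian, set
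\[
T_N=\sqrt{\frac N{\theta^2-1}},\qquad \mathbf b=b_0+\frac{\sqrt2}{\theta_\infty}\,\xi,\qquad D^\star=D^\star_{\mathbf b}.
\]
Then the $D^\star$ are profiles, and jointly in $\star$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:main}
d_N^\star(T_N\,\cdot)\Rightarrow D^\star\ \text{ in the uniform norm on }[0,\infty),\qquad
\frac{\tmix^\star(\epsilon)}{T_N}\Rightarrow(D^\star)^{-1}(\epsilon).
\end{equation}
Moreover $T_N\Gap_N$ converges in law to the spectral gap of the limiting dynamics.
\end{theorem}

The separation between worst-case and symmetric mixing found in~\cite{GGY} opens up inside this window.

\begin{proposition}\label{prop:ends}
Let $\tau_b^\star=(D_b^\star)^{-1}(1/4)$. As $b\to-\infty$ we have $\tau_b^\all\to0$. As $b\to+\infty$ we have $\tau_b^\sym\to0$ and $\log\tau_b^\all\sim b^2/4$.
\end{proposition}

In particular, the limit of $\tmix^\all(1/4)/T_N$ is not deterministic, even when $\alpha=1$ exactly. The exponent $b^2/4$ matches the low-temperature rate of~\cite{GGY}, which expands as $\frac14(1-\theta^{-2})(\alpha-1)^2$ near $\alpha=1$.

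The remaining values of $\theta$ require a larger family of limits. Its parameters are a number $\sigma\ge0$ and a sequence $0<\sa_1\le\sa_2\le\dots\le\infty$ with $\sa_1<\infty$ and $\sum\sa_i^{-2}<\infty$. Let $I=\{i:\sa_i<\infty\}$. We write $n\uparrow$ to mean $n\to\infty$ if $I$ is infinite, and $n=|I|$ otherwise. For $x\in\R^I$ put
\[
Q_n(x)=\sum_{i\le n}\Big(x_i^2-\frac1{\sa_i}\Big),\qquad S(x)=\sigma^2+\sum_{i\in I}\frac{x_i^2}{\sa_i},\qquad \iota(x)=\Big(\frac{x_i}{\sqrt{\sa_iS(x)}}\Big)_{i\in I}.
\]
Let $\xi_0,\xi_1,\dots$ be independent standard Gaussians, and let $p_n$ be the continuous density of $\sqrt2\sigma\xi_0+\sum_{i>n}(\xi_i^2-1)/\sa_i$. The equilibrium measure $\pi_\infty$ on $\R^I$ is defined by its marginals: $(x_i)_{i\le n}$ has density
\begin{equation}\label{eq:piinfty}
p_n(-Q_n(x))/p_0(0)\quad\text{with respect to the law of }(\xi_i/\sqrt{\sa_i})_{i\le n}.
\end{equation}
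Initial conditions are points of $\B=\{u\in\R^I:\sum u_i^2\le1\}$. We give $\B$ the product topology, in which it is compact and connected, and we fix a compatible metric $\dist$. For $u\in\B$, let $\bar R^u$ be the continuous function on $(0,\infty)$ such that, for $z>0$,
\begin{equation}\label{eq:Ru}
\int_0^\infty e^{-2zt}\bar R^u_t\,dt=\frac{1}{2zg_\infty(z)}\Big(1-\sum_{i\in I}\frac{zu_i^2}{\sa_i+z}\Big),\qquad g_\infty(z)=\sigma^2+\sum_{i\in I}\frac1{\sa_i(\sa_i+z)}.
\end{equation}
Lemmas~\ref{lem:moments} and~\ref{lem:equilibrium} show that these objects exist for all the parameters we use.

\begin{definition}\label{def:limit}
Let $(B_i)_{i\ge1}$ be independent Brownian motions. The \emph{$(\sa,\sigma)$-dynamics from $u\in\B$} is $x_t=Y_t/\rho_t$, $t>0$, where
\[
dY_i=-\sa_iY_i\,dt+\sqrt2\,\rho\,dB_i,\qquad Y_i(0)=\sqrt{\sa_i}\,u_i\qquad(i\in I),
\]
and $\rho$ is an adapted process, continuous and positive on $(0,\infty)$, with the following properties.
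\begin{enumerate}
\item[(i)] $\E|\rho_t^2-\bar R_t^u|\to0$ as $t\downarrow0$.
\item[(ii)] As $n\uparrow$, the process $Q_n(x_\cdot)$ converges in probability in $L^1_{\mathrm{loc}}(0,\infty)$ to a process $Q$, and $\sigma^2(\rho_t-\rho_s)=\int_s^t\rho\,Q$ for all $0<s<t$.
\end{enumerate}
For $t>0$, let $D^\star_{\sa,\sigma}(t)$ be the supremum of $\dtv(\p_\mu(x_t\in\cdot),\pi_\infty)$ over all laws $\mu$ of $u$, over those invariant under $u_1\mapsto-u_1$, or over $\mu=\delta_0$, respectively. Set $D^\star_{\sa,\sigma}(0)=1$.
\end{definition}

When $\sigma=0$, condition (ii) is the renormalized spherical constraint $\sum_i(x_i^2-1/\sa_i)=0$, and $\rho$ is the factor that enforces it.

Let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of the stochastic Airy operator $-\frac{d^2}{ds^2}+s+2W'(s)$ on $\R_+$, where $W'$ is white noise. The boundary condition is $f'(0)=wf(0)$, read as $f(0)=0$ if $w=\infty$.

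\begin{theorem}\label{thm:airy}
Suppose that $\theta\ge0$ and $N^{1/3}(1-\theta)\to w\in(-\infty,\infty]$; any fixed $\theta\in[0,1]$ is allowed. Let $N^{1/3}(\beta-1)\to b\in\R$. Almost surely there is a unique $z_b>-\Lambda_1$ with
\[
\lim_{L\to\infty}\Big(\sum_{\Lambda_i\le L}\frac1{z_b+\Lambda_i}-\frac2\pi\sqrt L\Big)=b .
\]
All conclusions of Theorem~\ref{thm:quartic} hold with $T_N=N^{2/3}$ and $D^\star=D^\star_{\sa,0}$, where $\sa_i=z_b+\Lambda_i$.
\end{theorem}

Up to subsequences, the two theorems cover every bounded sequence $\theta\ge0$. Since profiles are continuous, none of the three kinds of initialization has cutoff in the window.

Both theorems come from a statement about deterministic spectra. Let $\gamma>\lambda_1$ solve $\sum_i(\gamma-\lambda_i)^{-1}=\beta N$. Given a time scale $T=T_N$, set
\begin{equation}\label{eq:scaling}
a_i=a_i^N=T(\gamma-\lambda_i),\qquad A=\operatorname{diag}(a_i),\qquad x^N_t=\sqrt{\beta/T}\,X_{Tt},\qquad r^2=\sum_{i\le N}\frac1{a_i}.
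\end{equation}
Then $x^N$ lives on the sphere $\Sigma_N$ of radius $r$ and has generator $\Delta_{\mathsf{Sp}}-Ax\cdot\nabla_{\mathsf{Sp}}$. We denote its semigroup by $P^N_t$ and its stationary law by $\pi_N$. Write $|\cdot|$ for the Euclidean norm, and
\[
\|x\|^2=\sum_{i\le N}\frac{x_i^2}{a_i},\qquad \iota_N(x)=\Big(\frac{x_i}{\sqrt{a_i}\,\|x\|}\Big)_{i\in I}\in\B,\qquad g_N(z)=\sum_{i\le N}\frac1{a_i(a_i+z)},
\]
where coordinates with $i>N$ are zero. We call the sequence \emph{critical with parameters $(\sa,\sigma)$} if
\begin{enumerate}
\item[(C1)] $a_i\to\sa_i$ for each $i$, and $\sum_{i\le N}a_i^{-2}\to\sigma^2+\sum_i\sa_i^{-2}$;
\item[(C2)] for some $c>0$ and all large $N$, we have $g_N(z)\ge cz^{-1/2}$ whenever $1\le z\le a_N$.
\end{enumerate}

\begin{theorem}\label{thm:general}
The following hold for every critical sequence.
\begin{enumerate}
\item For each $u\in\B$, the $(\sa,\sigma)$-dynamics from $u$ exists and is pathwise unique. If $\iota_N(x_0^N)\to u$, the coordinates $i\in I$ of $x^N$ converge to it in law in $C((0,\infty),\R^I)$.
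\item If $\mu_N$ are laws on $\Sigma_N$ with $\mu_N\circ\iota_N^{-1}\Rightarrow\mu$, then for each $t>0$,
\[
\dtv(\mu_NP_t^N,\pi_N)\to\dtv\big(\p_\mu(x_t\in\cdot),\pi_\infty\big).
\]
\item Each $D^\star_{\sa,\sigma}$ is a profile, and $d_N^\star(T_N\,\cdot)\to D^\star_{\sa,\sigma}$ uniformly. Also $T_N\Gap_N$ converges to the spectral gap of the limit, which is positive and finite.
\end{enumerate}
\end{theorem}

\begin{remark}
For $w=\infty$ and $b=0$, the saddle $z_b$ and the measure $\pi_\infty$ were constructed by Du and Huang~\cite{DH}. We expect the autocorrelation limits of~\cite{OAI2,OAI3} to be related to the same case of our dynamics, started from equilibrium and from $u=0$. We claim no priority for a limiting process in those two situations. What we add is the spike, the window, the classification of all initializations by $\B$, and convergence of the total-variation distance. Temperatures outside the window are not treated here.
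\end{remark}

\subsection{Outline and proof ideas}

\subsubsection{A homogeneous lift.}
In Section~\ref{sec:sde} we write $x^N=Y/\rho$, where $Y$ has linear drift and the scalar volatility $\rho=|Y|/r$. This is an exact finite-$N$ version of the linearization used for the soft spherical model in~\cite{CD,BDG}. The choice of $\gamma$ makes $\|Y\|^2$ a martingale. It also makes $\|Y-Y'\|^2$ a supermartingale for two copies driven by the same noise. This takes the place of the Bakry--\'Emery condition, which is the source of the large-$\theta$ assumption in~\cite{GGY}.

\subsubsection{Continuity in the initialization.}
In Section~\ref{sec:continuity} we show that $P_t^N(x,\cdot)$ depends continuously on $\iota_N(x)$ in total variation, uniformly in $N$. We use coupling by change of measure and monotonicity in a negative norm, two techniques we take from Wang's work on Harnack inequalities~\cite{Wang07,Wang11}. The feature specific to our problem is that the radial part of the control is free. Combined with stationarity, this continuity shows that events which are rare in equilibrium are rare at every positive time, from every start.

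\subsubsection{Passing to the limit.}
Equilibrium estimates therefore give tightness and identify the limit in Section~\ref{sec:limit}. Section~\ref{sec:tv} upgrades weak convergence to convergence of distances, using compactness of $\B$. Section~\ref{sec:spiked} checks (C1) and (C2) for~\eqref{eq:model}. The appendices contain the equilibrium estimates, an eigenvalue counting bound, and the proof of Proposition~\ref{prop:ends}.

\section{Preliminary SDE computations}\label{sec:sde}

In Sections~\ref{sec:sde}--\ref{sec:tv} we fix a critical sequence and take $N$ large. The constants $c,C$ depend only on the sequence, and all statements also hold along subsequences. Until Section~\ref{sec:limit} we omit the superscript $N$ on processes.

By (C1) we have $a_n\ge c\sqrt n$ and
\begin{equation}\label{eq:tails}
\lim_{n\uparrow}\lim_{N\to\infty}a_{n+1}=\infty,\qquad\lim_{n\uparrow}\lim_{N\to\infty}\sum_{i>n}a_i^{-2}=\sigma^2 .
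\end{equation}
Hence $g_N\to g_\infty$ pointwise. Since $zg_N(z)=r^2-\sum_i(a_i+z)^{-1}$, condition (C2) gives
\begin{equation}\label{eq:nondeg}
r^2\ge c\sqrt{a_N}\to\infty,\qquad\text{and}\qquad \sigma>0\ \text{ or }\ \sum_i\sa_i^{-1}=\infty .
\end{equation}

Consider the equation on $\R^N$, with Lipschitz coefficients,
\begin{equation}\label{eq:lift}
dY_t=-AY_t\,dt+\sqrt2\,\rho_t\,dB_t,\qquad\rho_t=|Y_t|/r .
\end{equation}
Put $R_t=\rho_t^2$ and $V_t=\|Y_t\|^2$. For $z\ge0$ put $\|y\|_z^2=\sum_iy_i^2/(a_i+z)$.

\begin{lemma}\label{lem:lift}
If $Y_0\ne0$, then $x_t=Y_t/\rho_t$ is the diffusion with semigroup $P_t^N$. For $z\ge0$,
\begin{equation}\label{eq:ito}
d\|Y\|_z^2=2z\big(\|Y\|_z^2-g_N(z)R\big)dt+2\sqrt2\,\rho\,\langle(A+z)^{-1}Y,dB\rangle,
\end{equation}
and the last term has quadratic variation at most $CRV\,dt$. In particular $V$ is a martingale.
\end{lemma}

\begin{proof}
For fixed $N$ the It\^o coefficients of $\log|Y|$ are bounded, so $Y$ never vanishes. Let $F(y)=f(x)$, where $x=ry/|y|$. Then $r^{-2}|y|^2\Delta F(y)=\Delta_{\mathsf{Sp}}f(x)$ and $Ay\cdot\nabla F(y)=Ax\cdot\nabla_{\mathsf{Sp}}f(x)$, which proves the first claim. The drift of $\|Y\|_z^2$ is $-2|Y|^2+2z\|Y\|_z^2+2R(r^2-zg_N(z))$, and $|Y|^2=r^2R$. Finally $|(A+z)^{-1}Y|^2\le V/a_1$.
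\end{proof}

Unless stated otherwise we lift $x_0$ to $Y_0=x_0/\|x_0\|$, so that $V_0=1$. Write $\bar R_t=\E R_t$.

\begin{lemma}\label{lem:moments}
Uniformly in $x_0\in\Sigma_N$,
\begin{gather}
\bar R_t\le C(t\wedge1)^{-1/2},\qquad|\partial_t\bar R_t|\le C(t\wedge1)^{-3/2},\label{eq:mean}\\
\Var R_t+\Var V_t\le C\sqrt t\qquad(t\le1).\label{eq:var}
\end{gather}
If $\iota_N(x_0)\to u$, then $\bar R$ converges locally uniformly on $(0,\infty)$ to a function $\bar R^u$ satisfying~\eqref{eq:Ru}.
\end{lemma}

\begin{proof}
Since $\E\|Y_t\|_z^2\le1$, equation~\eqref{eq:ito} gives, for $z>0$,
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-2zt}\bar R_t\,dt=\frac{\|Y_0\|_z^2}{2zg_N(z)}\le\frac1{2zg_N(z)} .
\end{equation}
Let $\psi$ solve
\[
\dot\psi_i=2a_i(\bar\psi-\psi_i),\qquad\bar\psi=r^{-2}\sum_j\psi_j/a_j,\qquad\psi_i(0)=a_i/r^2 .
\]
By It\^o's formula, $m_s=\sum_i\psi_i(t-s)Y_i(s)^2/a_i$ is a martingale on $[0,t]$ with $m_t=R_t$. Thus $\bar R_t$ is a convex combination of the $\psi_i(t)$, and $\psi_i$ equals $\bar R$ when $x_0$ is on the $i$th axis. In particular the average $\bar\psi$ obeys the upper bound in~\eqref{eq:laplace}.

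The system has the form $\dot\psi=K\psi$, where $K$ generates a Markov chain that is reversible for the weights $a_i^{-2}$. In the corresponding inner product, $\bar\psi(t)=\langle\psi(0),e^{tK}\psi(0)\rangle$. So $\bar\psi$ is positive, nonincreasing and convex. Taking $z=1/t$ in~\eqref{eq:laplace} and using (C2), we get $\bar\psi(t)\le Ct^{-1/2}$ for $1/a_N\le t\le1$. By~\eqref{eq:nondeg} we have $\psi_i(0)\le C\sqrt{a_i}$, so the same bound holds for $t<1/a_N$. Therefore, for $t\le1$,
\begin{equation}\label{eq:psi}
0\le\psi_i(t)\le C\sqrt{a_i}\,e^{-2a_it}+C\int_0^ta_ie^{-2a_i(t-s)}s^{-1/2}ds\le C\min\{\sqrt{a_i},t^{-1/2}\}.
\end{equation}
Convexity gives $|\bar\psi'(t)|\le Ct^{-3/2}$. Differentiating the equation for $\psi_i$, we find
\[
|\dot\psi_i(t)|\le e^{-a_it}|\dot\psi_i(t/2)|+\sup_{[t/2,t]}|\bar\psi'|\le Ca_ie^{-a_it}t^{-1/2}+Ct^{-3/2}\le Ct^{-3/2}.
\]
Since $e^{tK}$ contracts the maximum norm, \eqref{eq:mean} follows for all $t$.

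By~\eqref{eq:psi}, $d\langle m\rangle_s=8R_s\sum_i\psi_i(t-s)^2a_i^{-2}Y_i(s)^2\,ds\le CR_sV_s\,ds$. Let $\phi(t)$ be the left side of~\eqref{eq:var}. Then
\[
\phi(t)\le C\int_0^t\E[R_sV_s]\,ds\le C\int_0^t\big(\bar R_s+\phi(s)\big)ds,
\]
and Gr\"onwall's inequality proves~\eqref{eq:var}.

Finally let $\iota_N(x_0)\to u$. By~\eqref{eq:tails}, $\|Y_0\|_z^2\to1-\sum_{i\in I}zu_i^2/(\sa_i+z)$. By~\eqref{eq:mean}, the functions $\bar R$ are precompact in $C(0,\infty)$, and dominated convergence applies in~\eqref{eq:laplace}. So every limit point has the Laplace transform~\eqref{eq:Ru}.
\end{proof}

\begin{lemma}\label{lem:clock}
For $t\in(0,1]$, the quantity $\varepsilon_t(\ell)=\sup_{N,x_0}\p(\int_0^t\rho_s\,ds\le\ell)$ tends to zero as $\ell\downarrow0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moments} gives $\E\int_0^1\rho^3\le\int_0^1(\E R_s^2)^{3/4}ds\le C$. Also $(\int\rho^2)^2\le\int\rho\int\rho^3$. It therefore suffices to show that $\p(\int_0^tR<\ell)\le C_t\ell$ for small $\ell$.

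We have $\|Y_0\|_z^2\ge q:=c/(c+z)$. Fix $z$ so large that $e^{-2zt}\le q/8$, and take $\ell$ so small that $2zg_N(z)\ell\le q/4$. Stop at time $t$ or when $\int_0^sR$ reaches $\ell$, whichever comes first. At that time the martingale parts of $V_s$ and of $e^{-2zs}\|Y_s\|_z^2$ have variance at most $C\ell\,\E\sup_{s\le1}V_s\le C\ell$. So, outside an event of probability $C_t\ell$, both are at most $q/4$ in absolute value. If in addition $\int_0^tR<\ell$, then~\eqref{eq:ito} gives
\[
q/2\le e^{-2zt}\|Y_t\|_z^2\le e^{-2zt}V_t\le q/4,
\]
which is impossible.
\end{proof}

\section{Continuity in the initialization}\label{sec:continuity}

\subsection{A coupling by change of measure}
We first treat initializations that are close in the norm $\|\cdot\|$.

\begin{lemma}\label{lem:coupling}
Let $\|y\|=1$ and $y'\ne0$, and let $x_0,x_0'$ be their radial projections onto $\Sigma_N$. For $t\in(0,1]$ and $\ell>0$,
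\[
\dtv\big(P_t^N(x_0,\cdot),P_t^N(x_0',\cdot)\big)\le\varepsilon_t(2\ell)+C\|y-y'\|/\ell .
\]
\end{lemma}

\begin{proof}
Put $\eta=\|y-y'\|$, and let $Y$ solve~\eqref{eq:lift} from $y$. Define $Y'=Y-\zeta Z$ and $\rho'=|Y'|/r$, where $Z_0=y-y'$, $\zeta_0=1$, and
\[
dZ=-AZ\,dt+\sqrt2\,k\,dB,\qquad d\zeta=-\frac\omega\ell\,dt,\qquad k=\frac{\rho-\rho'}\zeta,\qquad\omega=\frac{(\rho')^{3/2}}{\rho^{1/2}} .
\]
The coefficients are locally Lipschitz while $\zeta>0$, and $|k|\le|Z|/r$. So the solution exists until the time $\tau\le\infty$ at which $\zeta$ hits zero, and $Z$ stays bounded on bounded subintervals of $[0,\tau)$. Setting $Y'=Y$ from time $\tau$ on gives a continuous process with $Y_0'=y'$ and
\[
dY'=-AY'\,dt+\sqrt2\,\rho'\,dB+\mathbf 1_{t<\tau}\,\ell^{-1}\omega Z\,dt .
\]
The last drift is at most a locally bounded multiple of $|Y'|$, so $Y'$ never vanishes. Put $x'=Y'/\rho'$.

Since $|x|=|x'|=r$, we have the identity
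\[
|Y-Y'|^2=r^2(\rho-\rho')^2+\rho\rho'|x-x'|^2 .
\]
Computing as in Lemma~\ref{lem:lift}, we see that before $\tau$ the drift of $\|Z\|_z^2$ is
\[
2z\|Z\|_z^2-2zg_N(z)k^2-2\zeta^{-2}\rho\rho'|x-x'|^2 .
\]
We use this for $\|Z_s\|^2$ and for $e^{-2s}\|Z_s\|_1^2$. Localization and Fatou's lemma give
\begin{equation}\label{eq:dissipation}
\E\int_0^\tau\frac{\rho\rho'|x-x'|^2}{\zeta^2}\,ds\le\frac{\eta^2}2,\qquad\E\int_0^{\tau\wedge1}(\rho-\rho')^2ds\le\E\int_0^{\tau\wedge1}k^2ds\le C\eta^2 .
\end{equation}

Split the extra drift as $\sqrt2\rho'h+\chi Y'$, with $h\perp Y'$ and $\chi$ a scalar. Because $\zeta Z=\rho(x-x')+(\rho-\rho')x'$, before $\tau$ we have
\[
|h|^2\le\frac{\omega^2\rho^2|x-x'|^2}{2\ell^2(\rho')^2\zeta^2}=\frac{\rho\rho'|x-x'|^2}{2\ell^2\zeta^2}.
\]
By homogeneity, $e^{-\int_0^t\chi}Y_t'$ solves~\eqref{eq:lift} driven by $B+\int h$, and its radial projection is still $x'$. By Girsanov's theorem, the law of $B+\int h$ has relative entropy at most $\frac12\E\int|h|^2\le\eta^2/(8\ell^2)$ with respect to Wiener measure. Pinsker's inequality then shows that the law of $x_t'$ is within $\eta/(4\ell)$ of $P_t^N(x_0',\cdot)$.

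It remains to bound $\p(x_t\ne x_t')\le\p(\tau>t)$. By convexity, $\omega\ge\rho-\frac32|\rho-\rho'|$. On $\{\tau>t\}$ we have $\int_0^t\omega<\ell$, so either $\int_0^t\rho\le2\ell$ or $\int_0^t|\rho-\rho'|\ge2\ell/3$. By~\eqref{eq:dissipation}, the second event has probability at most $C\eta/\ell$.
\end{proof}

\subsection{Forgetting the high modes}
A short run of the dynamics turns closeness in $\B$ into closeness in norm.

\begin{proposition}\label{prop:equi}
Let $t>0$, and let $x_0,x_0'\in\Sigma_N$ satisfy $\dist(\iota_N(x_0),\iota_N(x_0'))\to0$ as $N\to\infty$. Then $\dtv(P_t^N(x_0,\cdot),P_t^N(x_0',\cdot))\to0$.
\end{proposition}

\begin{proof}
We may assume that $t\le1$ and that both sequences converge to some $u\in\B$. Drive the two lifts $Y,Y'$ by the same Brownian motion. For $\delta<t/2$,
\[
\E\|Y_\delta-Y'_\delta\|^2=\|e^{-\delta A}(Y_0-Y_0')\|^2+\int_0^\delta J(\delta-s)\,\E(\rho_s-\rho_s')^2\,ds,\qquad J(s)=\sum_i\frac2{a_i}e^{-2a_is}.
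\]
The first term tends to zero by~\eqref{eq:tails}. The function $J$ is decreasing with $\int_0^\infty J\le C$, so $J(s)\le C/s$. By~\eqref{eq:var},
\[
\E(\rho_s-\rho_s')^2\le\E|R_s-R_s'|\le C\delta^{1/4}+|\bar R_s-\bar R_s'|\qquad(s\le\delta).
\]
By Lemma~\ref{lem:moments}, the last term tends to zero uniformly on $[\delta/2,\delta]$ and in $L^1[0,\delta/2]$. Hence $\limsup_N\E\|Y_\delta-Y_\delta'\|^2\le C\delta^{1/4}$.

We also have $\p(\|Y_\delta\|<1/2)\le C\sqrt\delta$. Condition on time $\delta$, and apply Lemma~\ref{lem:coupling} to $Y_\delta/\|Y_\delta\|$ and $Y_\delta'/\|Y_\delta\|$ with time $t/2$. The limit superior of the distance is then at most $C\sqrt\delta+\varepsilon_{t/2}(2\ell)+C\delta^{1/8}/\ell$. Let $\delta\downarrow0$ and then $\ell\downarrow0$.
\end{proof}

\subsection{Comparison with equilibrium}
For $u\in\B$, let $j_N(u)$ be the point $x\in\Sigma_N$ for which the unit vector $A^{-1/2}x/\|x\|$ has coordinates $u_i$ for $i<N$ (with $u_i=0$ off $I$) and a nonnegative last coordinate. Then $\iota_N\circ j_N$ tends to the identity uniformly on $\B$. Let $\hat\pi=\pi_\infty\circ\iota^{-1}$. By Lemma~\ref{lem:equilibrium}, $\pi_N\circ\iota_N^{-1}\Rightarrow\hat\pi$, and $\hat\pi$ has full support in $\B$.

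\begin{corollary}\label{cor:compact}
Fix $t>0$.
\begin{enumerate}
\item[(a)] If $f_N:\Sigma_N\to[-1,1]$ are measurable, then along a subsequence $\sup|P_t^Nf_N-h\circ\iota_N|\to0$ for some $h\in C(\B)$.
\item[(b)] For every $\epsilon>0$ there is $\eta>0$ such that, for all large $N$ and all events $\mathcal E$ on path space,
\[
\p_{\pi_N}(\mathcal E)\le\eta\quad\Longrightarrow\quad\sup_{x_0}\p_{x_0}\big((x_{t+s})_{s\ge0}\in\mathcal E\big)\le\epsilon .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:equi}, the functions $(P_t^Nf_N)\circ j_N$ are asymptotically equicontinuous on the compact space $\B$. The Arzel\`a--Ascoli argument gives a subsequence converging uniformly to a continuous $h$. The same proposition compares $x$ with $j_N(\iota_N(x))$ uniformly in $x$, which proves (a).

If (b) failed, then along a subsequence there would be $0\le f_N\le1$ with $\pi_N(f_N)\to0$ and $\sup P_t^Nf_N>\epsilon$. The function $h$ from (a) would satisfy $h\ge0$, $\sup h\ge\epsilon$ and $\hat\pi(h)=\lim\pi_N(P_t^Nf_N)=0$. This contradicts full support.
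\end{proof}

\section{The limiting dynamics}\label{sec:limit}

In this section we prove part (1) of Theorem~\ref{thm:general}.

\subsection{Pathwise uniqueness}

\begin{lemma}\label{lem:unique}
Two $(\sa,\sigma)$-dynamics with the same filtration, the same Brownian motions and the same $u$ coincide.
\end{lemma}

\begin{proof}
Mark the second solution with primes, and put
\[
\Psi^n=\sum_{i\le n}\frac{(Y_i-Y_i')^2}{\sa_i}+\sigma^2(\rho-\rho')^2 .
\]
Substituting $Y=\rho x$ and $Y'=\rho'x'$ gives
\[
\sum_{i\le n}\Big((Y_i-Y_i')^2-\frac{(\rho-\rho')^2}{\sa_i}\Big)=\rho\rho'\sum_{i\le n}(x_i-x_i')^2+(\rho-\rho')\big(\rho Q_n(x)-\rho'Q_n(x')\big).
\]
The drift of the sum in $\Psi^n$ is $-2$ times this expression. By (ii), the second term of $\Psi^n$ has derivative $2(\rho-\rho')(\rho Q-\rho'Q')$. So on an interval $[\delta,t]$ with $\delta>0$, the drift of $\Psi^n$ is at most
\[
e_n=2|\rho-\rho'|\big(\rho|Q-Q_n(x)|+\rho'|Q'-Q_n(x')|\big),
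\]
and $\int_\delta^te_n\to0$ in probability as $n\uparrow$. Stop when $\int_\delta^\cdot e_n$ reaches $\epsilon$. The stopped process $\Psi^n+\epsilon-\int_\delta^\cdot e_n$ is a nonnegative local supermartingale, so
\[
\p\Big(\sup_{[\delta,t]}\Psi^n>\eta\Big)\le\frac{\E\Psi^n_\delta+\epsilon}\eta+\p\Big(\int_\delta^te_n\ge\epsilon\Big).
\]
By It\^o's isometry, $\E\Psi_\delta^n\le(\sigma^2+\sum\sa_i^{-2})\sup_{s\le\delta}\E|\rho_s^2-(\rho_s')^2|$, which tends to zero with $\delta$ by (i). Let $n\uparrow$, then $\epsilon\downarrow0$, then $\delta\downarrow0$. We obtain $Y=Y'$, and comparing quadratic variations gives $\rho=\rho'$.
\end{proof}

\subsection{Tightness and identification of the limit}

\begin{lemma}\label{lem:tight}
For any initial points, the processes $\log\|x^N\|$ and $\log\rho^N$ are tight in $C(0,\infty)$.
\end{lemma}

\begin{proof}
Let $f(x)=\log\|x\|^2$, so that $|\nabla_{\mathsf{Sp}}f|^2\le C\|x\|^{-2}$. First start from $\pi_N$. By reversibility, $2(f(x_t^N)-f(x_s^N))$ is the difference of a forward and a backward martingale increment, each with quadratic variation $2\int_s^t|\nabla_{\mathsf{Sp}}f|^2$. (This is the decomposition of Lyons and Zheng~\cite{LZ}.) The Burkholder--Davis--Gundy inequality and Lemma~\ref{lem:equilibrium}(a) give
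\[
\E|f(x_t^N)-f(x_s^N)|^4\le C(t-s)^2 .
\]
The same lemma shows that $f(x_0^N)$ is tight. So $f(x^N)$ is tight by Kolmogorov's criterion. Corollary~\ref{cor:compact}(b) transfers this to arbitrary initial points, on every interval $[\delta,t]$ with $\delta>0$.

Next, $\log V^N=m-\frac12\langle m\rangle$ for a local martingale $m$ with $d\langle m\rangle\le C(R^N/V^N)\,dt=C\|x^N\|^{-2}dt$. The supremum of this rate over $[\delta,t]$ is tight, so $\log V^N-\log V_\delta^N$ is tight in $C[\delta,t]$. By~\eqref{eq:var}, $\p(|\log V_\delta^N|>1)\le C\sqrt\delta$. Since $\delta$ is arbitrary, $\log V^N$ is tight in $C(0,\infty)$. Finally $R^N=V^N/\|x^N\|^2$.
\end{proof}

\begin{proof}[Proof of part (1) of Theorem~\ref{thm:general}]
Let $\iota_N(x_0^N)\to u$; for instance $x_0^N=j_N(u)$. Drive all the lifts by one family $B=(B_i)_{i\ge1}$. Take a subsequential limit in law $(\rho,B)$ of $(\rho^N,B)$. By Lemma~\ref{lem:tight}, $\rho$ is continuous and positive on $(0,\infty)$, and $B$ remains a Brownian motion in the joint filtration. We have $\E\int_0^\delta R^N\le C\sqrt\delta$. Together with the stability of stochastic integrals under locally uniform convergence of the integrands~\cite{KP}, this shows that for $i\in I$ the $Y_i^N$ converge jointly to the processes $Y_i$ of Definition~\ref{def:limit}. Property (i) follows from Lemma~\ref{lem:moments} and Fatou's lemma.

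To prove (ii), put $Q_n^N(x)=\sum_{i\le n}(x_i^2-1/a_i)$ and $S_n^N(x)=\sum_{i>n}x_i^2/a_i$. By Lemma~\ref{lem:equilibrium}(a),
\[
\pi_N\big[(Q_n^N-Q_m^N)^2\big]\le C\sum_{m<i\le n}a_i^{-2},\qquad\pi_N\Big[\Big(S_n^N-\sum_{i>n}a_i^{-2}\Big)^2\Big]\le Ca_{n+1}^{-2}.
\]
We transfer these bounds using Markov's inequality and Corollary~\ref{cor:compact}(b). The first shows that $Q_n(x_\cdot)$ is Cauchy in probability in $L^1_{\mathrm{loc}}(0,\infty)$; call its limit $Q$. The second shows that, for each $t>0$,
\begin{equation}\label{eq:tailS}
S_n^N(x_t^N)\to\sigma^2\quad\text{in probability, as $N\to\infty$ and then $n\uparrow$.}
\end{equation}
Now $R^NS_n^N(x^N)=\sum_{i>n}(Y_i^N)^2/a_i$, and $\sum_{i>n}(x_i^2-1/a_i)=-Q_n^N(x)$ on $\Sigma_N$. It\^o's formula therefore gives
\[
R^N_tS_n^N(x_t^N)-R_s^NS_n^N(x_s^N)=2\int_s^tR^NQ_n^N(x^N)+\text{martingale}.
\]
The martingale has quadratic variation at most $8a_{n+1}^{-1}\int_s^tR^NV^N$, so it vanishes in the same double limit. Hence $\sigma^2(\rho_t^2-\rho_s^2)=2\int_s^t\rho^2Q$. Since $\rho$ is continuous and positive, this is equivalent to the identity in (ii).

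The same argument applies to joint limits of $(\rho^N,\rho^{N'},B)$ along any two subsequences, and by Lemma~\ref{lem:unique} their first two components agree. By the criterion of Gy\"ongy and Krylov~\cite[Lemma 1.1]{GK}, $\rho^N$ then converges in probability on the original space. Its limit is the required solution.
\end{proof}

We record two consequences of this proof. By~\eqref{eq:tailS} and Lemma~\ref{lem:tight}, $\|x_t^N\|^2\to S(x_t)\in(0,\infty)$ in probability. Then~\eqref{eq:var} gives $\E(\rho_t^2S(x_t)-1)^2\le C\sqrt t$ for $t\le1$. Therefore, in probability,
\begin{equation}\label{eq:iota}
\iota_N(x_t^N)\to\iota(x_t)\ \text{ as }N\to\infty,\qquad\iota(x_t)\to u\ \text{ as }t\downarrow0 .
\end{equation}

\section{Convergence of the distance to equilibrium}\label{sec:tv}

\subsection{The limiting semigroup}
Let $\cP_t(u,\cdot)$ be the law of $\iota(x_t)$ for the dynamics from $u$. Let $f\in C(\B)$. By~\eqref{eq:iota}, $P_t^N(f\circ\iota_N)(x_0^N)\to\cP_tf(u)$ whenever $\iota_N(x_0^N)\to u$ along a subsequence. A diagonal argument with the points $j_N(u)$, and compactness of $\B$, then give
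\begin{equation}\label{eq:feller}
\cP_tf\in C(\B),\qquad\sup_{\Sigma_N}\big|P_t^N(f\circ\iota_N)-(\cP_tf)\circ\iota_N\big|\to0 .
\end{equation}
So the semigroup property and reversibility pass to the limit: $\cP_t$ is a Markov semigroup, symmetric with respect to $\hat\pi$. By~\eqref{eq:iota} it is strongly continuous on $L^1(\hat\pi)$ and $L^2(\hat\pi)$. We write $\Gap_\infty$ for its spectral gap.

\begin{lemma}\label{lem:ergodic}
For each $t>0$, the map $u\mapsto\cP_t(u,\cdot)$ is continuous in total variation, and
\[
\lim_{s\to t}\sup_u\dtv\big(\cP_s(u,\cdot),\cP_t(u,\cdot)\big)=0,\qquad\bar D(t):=\sup_{u,u'}\dtv\big(\cP_t(u,\cdot),\cP_t(u',\cdot)\big)<1 .
\]
\end{lemma}

\begin{proof}
Total variation is lower semicontinuous under weak convergence, so continuity in $u$ follows from Proposition~\ref{prop:equi}. If $\hat\pi(E)=0$, the continuous function $\cP_t\mathbf 1_E$ vanishes almost everywhere, and hence everywhere. Thus $\cP_t(u,\cdot)\ll\hat\pi$. For fixed $t$ the densities form a compact subset of $L^1(\hat\pi)$, and at later times they evolve by the semigroup. Strong continuity is uniform on compact sets, which proves the continuity in time.

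If $\cP_t\mathbf 1_E=\mathbf 1_E$ almost everywhere, then $\cP_t\mathbf 1_E$ is a continuous $\{0,1\}$-valued function on the connected space $\B$, so $\hat\pi(E)\in\{0,1\}$. Level sets of invariant functions are invariant, so the only invariant functions are the constants. We now use~\cite[Theorem XIII.44]{RS}: a self-adjoint positivity preserving semigroup whose top eigenvalue is simple, with a strictly positive eigenfunction, is positivity improving at all positive times. It follows that each $\cP_t(u,\cdot)$ has an almost everywhere positive density. No two of these measures are mutually singular, and compactness gives $\bar D(t)<1$.
\end{proof}

\subsection{From weak convergence to total variation}

\begin{proof}[Proof of parts (2) and (3) of Theorem~\ref{thm:general}]
By part (1) and Skorokhod's representation of the initial points, the coordinates $i\in I$ of $x_t^N$ under $\mu_N$ converge in law to $x_t$ under $\p_\mu$. Lemma~\ref{lem:equilibrium}(b) and lower semicontinuity give
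\[
\dtv(\mu\cP_t,\hat\pi)\le\dtv\big(\p_\mu(x_t\in\cdot),\pi_\infty\big)\le\liminf_N\dtv(\mu_NP_t^N,\pi_N).
\]
Conversely, pass to a subsequence realizing the limit superior, and choose sets $E_N$ that attain $\dtv(\mu_NP_t^N,\pi_N)$. Fix $\delta\in(0,t)$. By Corollary~\ref{cor:compact}(a), we may assume that $P_\delta^N\mathbf 1_{E_N}-h\circ\iota_N\to0$ uniformly, with $h:\B\to[0,1]$ continuous. By~\eqref{eq:feller},
\[
\mu_NP_t^N(E_N)-\pi_N(E_N)\to\mu\cP_{t-\delta}(h)-\hat\pi(h)\le\dtv(\mu\cP_{t-\delta},\hat\pi).
\]
Let $\delta\downarrow0$ and use Lemma~\ref{lem:ergodic}. This proves (2), and shows that the limit also equals $\dtv(\mu\cP_t,\hat\pi)$.

Write $D^\star=D^\star_{\sa,\sigma}$. By Lemma~\ref{lem:ergodic}, it is continuous on $(0,\infty)$ and satisfies $D^\star(t+s)\le\bar D(s)D^\star(t)$. So it decreases strictly while positive, and it tends to zero. Each of the three classes of initial laws contains $\delta_0$. Since $\cP_t(0,\cdot)\Rightarrow\delta_0$ as $t\downarrow0$ and $\hat\pi(\{0\})=0$, we have $D^\star(0+)=1$. Thus $D^\star$ is a profile.

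Let $\star\in\{\all,\sym\}$ and $t>0$. For nearly optimal $\mu_N$, every weak limit point of $\mu_N\circ\iota_N^{-1}$ lies in the corresponding class on $\B$. Conversely, every $\mu$ in that class is obtained from the admissible laws $\mu_N=\mu\circ j_N^{-1}$. So (2) gives $d_N^\star(T_Nt)\to D^\star(t)$. For the uniform law, $\iota_N(x)$ has coordinates
\[
a_i^{-1/2}\xi_i\Big/\Big(\sum_j\xi_j^2/a_j\Big)^{1/2}.
\]
The sum has mean $r^2\to\infty$ and bounded variance, so (2) applies with $\mu=\delta_0$. In all three cases, pointwise convergence of monotone $[0,1]$-valued functions to a profile is uniform.

It remains to treat $\kappa_N=T_N\Gap_N$, the gap of $P^N_t$. By symmetry and interpolation,
\begin{equation}\label{eq:gap}
e^{-t\,\Gap_\infty}\le2D^\all(t),
\end{equation}
so $\Gap_\infty>0$. It is finite because $\hat\pi$ is not a point mass. For $f\in C(\B)$, pass to the limit in
\[
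\Cov_{\pi_N}\big(f\circ\iota_N,P_1^N(f\circ\iota_N)\big)\le e^{-\kappa_N}\Var_{\pi_N}(f\circ\iota_N)
\]
to get $\limsup\kappa_N\le\Gap_\infty$. Now suppose that $\kappa_N\to\kappa$ along a subsequence. Take corresponding mean-zero eigenfunctions $f_N=e^{\kappa_N}P_1^Nf_N$ with $\sup|f_N|=1$. Corollary~\ref{cor:compact}(a) and~\eqref{eq:feller} produce $f\in C(\B)$ with $\sup|f|=1$, $\hat\pi(f)=0$ and $\cP_1f=e^{-\kappa}f$. By full support $f\ne0$ in $L^2(\hat\pi)$, so $\kappa\ge\Gap_\infty$.
\end{proof}

\section{The spiked matrix model at criticality}\label{sec:spiked}

We now verify (C1) and (C2) for~\eqref{eq:model}. For a list of eigenvalues $(\nu_i)$, let
\[
\cN(s)=\#\{i:N^{2/3}(2-\nu_i)\le s\}.
\]
The semicircle prediction $\bar\cN$ for this count vanishes for $s\le0$, has derivative $\pi^{-1}\sqrt{s(1-sN^{-2/3}/4)}$ on $[0,4N^{2/3}]$, and equals $N$ afterwards. The next bound is proved in Appendix~\ref{app:count}.

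\begin{lemma}\label{lem:count}
There is a tight sequence $K_N$ such that $|\cN(s)-\bar\cN(s)|\le K_N(1+s_+)^{3/5}$ for all $s\in\R$. This holds for the eigenvalues of $G$, for those of $M$, and for the list $\lambda_2,\dots,\lambda_N$.
\end{lemma}

We also use the theorem of Bloemendal and Vir\'ag~\cite[Theorem 1.5]{BV}: if $N^{1/3}(1-\theta)\to w\in(-\infty,\infty]$, then $\Lambda_i^N:=N^{2/3}(2-\lambda_i)$ converges to $\Lambda_i$ in finite-dimensional distributions.

To prove convergence in law, it suffices to find within each subsequence a further subsequence along which it holds. By Skorokhod's representation, we may therefore assume that any countable family of tight quantities converges almost surely. In particular we assume that $K_N$ is bounded, and that $\lambda_N\ge-3$ for large $N$. Then, for each $C$, there are $c,s_0>0$ such that
\begin{equation}\label{eq:countlower}
\cN(s)\ge cs^{3/2}\qquad(s_0\le s\le CN^{2/3}).
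\end{equation}
Uniform convergence to a profile implies convergence of the mixing times. So the second half of~\eqref{eq:main} follows from the first.

\subsection{Above the BBP threshold}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
Put $T=T_N$, $\delta=\theta+\theta^{-1}-2$ and $\kappa=N^{2/3}\delta$. Then $\kappa\to\infty$, $T\asymp N^{2/3}\kappa^{-1/4}$ and $T\delta\to\infty$. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $G$. Since $N^{2/3}(\mu_1-2)$ is tight, we may assume that $\lambda_2\le\mu_1\le2+\delta/2$.

Let $E=2+\delta+h/T$ with $h$ bounded, and let $(\nu_i)$ be either $(\mu_i)$ or $(\lambda_i)_{i\ge2}$. For $k=1,2$, integration by parts and Lemma~\ref{lem:count} show that $\sum_i(E-\nu_i)^{-k}$ differs from its semicircle value by $O(N^{2k/3}\kappa^{3/5-k})=o(T^k)$. At the point $2+\delta$, the semicircle values are $N/\theta$ and $N/(\theta^2-1)=T^2$. Also $(E-x)/(2+\delta-x)\to1$ uniformly in $x\in[-2,2]$. Hence, uniformly for bounded $h$,
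\begin{equation}\label{eq:resolvent}
\sum_i\frac1{E-\nu_i}=\frac N\theta-hT+o(T),\qquad\sum_i\frac1{(E-\nu_i)^2}=T^2+o(T^2).
\end{equation}

We first recover the Gaussian fluctuation of the outlier, $h_N=T(\lambda_1-2-\delta)$. In the eigenbasis of $G$, the spike is proportional to an independent Gaussian vector $(\xi_i)$. For $E>\mu_1$ we have $\lambda_1<E$ if and only if $\frac\theta N\langle v,(E-G)^{-1}v\rangle<1$. Thus $h_N<h$ if and only if
\[
\sum_ic_i\xi_i^2<0,\qquad c_i=\frac1{E-\mu_i}-\frac1\theta .
\]
By~\eqref{eq:resolvent}, $\sum c_i=-hT+o(T)$ and $\sum c_i^2=T^2-N/\theta^2+o(T^2)=T^2/\theta^2+o(T^2)$. Moreover $\max|c_i|=o(T)$. Lindeberg's theorem gives $h_N\Rightarrow\sqrt2\,\xi/\theta_\infty$. We may now assume that $b_0+h_N\to\mathbf b$ almost surely.

For fixed $a>0$, equation~\eqref{eq:resolvent} with $h=h_N+a$ gives
\[
\frac1T\Big(\sum_{i\le N}\frac1{\lambda_1+a/T-\lambda_i}-\beta N\Big)=\frac1a-a-h_N-\frac{(\alpha-1)N}{\theta T}+o(1)\to\frac1a-a-\mathbf b .
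\]
The left side is decreasing in $a$ and vanishes at $a=a_1$. So $a_1\to\sa_1$, where $1/\sa_1-\sa_1=\mathbf b$. For $i\ge2$ we have $a_i\ge T\delta/3\to\infty$, and $\sum_{i\ge2}a_i^{-2}\to1$ by~\eqref{eq:resolvent}. This is (C1), with $I=\{1\}$ and $\sigma=1$.

For $z\le T\delta$ we have $g_N(z)\ge\frac14\sum_{i\ge2}a_i^{-2}\ge c$. For $T\delta\le z\le a_N$, each eigenvalue $\lambda_i\ge2-z/T$ has $a_i\le3z$. By~\eqref{eq:countlower} there are at least $c(N^{2/3}z/T)^{3/2}\ge cz^{3/2}$ such eigenvalues, so $g_N(z)\ge cz^{-1/2}$. This is (C2).

Theorem~\ref{thm:general} now applies, and it remains to identify the limit. Condition (ii) reads $\dot\rho=\rho(x^2-1/\sa_1)$. So for $t>0$,
\[
dx=-(\sa_1+x^2-1/\sa_1)\,x\,dt+\sqrt2\,dB,
\]
which is~\eqref{eq:quartic} with $b=\mathbf b$. Similarly~\eqref{eq:piinfty} gives $\pi_\infty=\nu_{\mathbf b}$. The map $\iota$ is an odd homeomorphism from $\R$ onto $(-1,1)$. By~\eqref{eq:iota}, the dynamics from $u=\iota(x_0)$ is~\eqref{eq:quartic} started at $x_0$. By the continuity in Lemma~\ref{lem:ergodic}, the two points $u=\pm1$ do not change the suprema. Hence $D^\star_{\sa,1}=D^\star_{\mathbf b}$.
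\end{proof}

\subsection{At and below the BBP threshold}

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
We may assume that $\Lambda_i^N\to\Lambda_i$ almost surely for each $i$. By Lemma~\ref{lem:count}, there is $i_0$ such that $\Lambda_i^N\ge ci^{2/3}$ for $i_0\le i\le N$, and $\Lambda_i\asymp i^{2/3}$ for $i\ge i_0$. Put
\[
F_N(z)=\sum_{i\le N}\frac1{z+\Lambda_i^N}-N^{1/3}.
\]
With $T=N^{2/3}$, the scaling~\eqref{eq:scaling} says that $a_i=z_N+\Lambda_i^N$, where $F_N(z_N)=N^{1/3}(\beta-1)$.

The Stieltjes transform of the semicircle law equals one at the edge, so $\int s^{-1}d\bar\cN(s)=N^{1/3}$. For $z>-\Lambda_1$ and large $L$ we can therefore write
\[
F_N(z)=\sum_{\Lambda_i^N\le L}\frac1{z+\Lambda_i^N}-\int_0^L\frac{d\bar\cN(s)}s+\int_{(L,\infty)}\frac{d(\cN-\bar\cN)(s)}{z+s}-\int_L^\infty\frac{z\,d\bar\cN(s)}{s(z+s)} .
\]
By Lemma~\ref{lem:count}, the last two terms are $O(L^{-2/5})$ uniformly in $N$. If $L\notin\{\Lambda_i\}$, the first two converge to $\sum_{\Lambda_i\le L}(z+\Lambda_i)^{-1}-\frac2\pi\sqrt L$. So this expression has a limit $F(z)$ as $L\to\infty$, and $F_N(z)\to F(z)$.

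We have $F(z)-F(z')=\sum_i\big((z+\Lambda_i)^{-1}-(z'+\Lambda_i)^{-1}\big)$, while $\sum_i(z'+\Lambda_i)^{-1}=\infty$. Thus $F$ is a continuous, strictly decreasing bijection from $(-\Lambda_1,\infty)$ onto $\R$. This defines $z_b$, and monotonicity gives $z_N\to z_b$.

Condition (C1) holds with $\sigma=0$, by dominated convergence. For $z$ between a large constant and $a_N$, the bound~\eqref{eq:countlower} gives
\[
g_N(z)\ge\frac{\#\{i:a_i\le z\}}{2z^2}\ge cz^{-1/2}.
\]
For bounded $z$ the term $i=1$ suffices. So (C2) holds, and Theorem~\ref{thm:general} applies. The limits are measurable functions of $\sa$, because the truncations $(\sa_1,\dots,\sa_N)$ form a critical sequence with the same parameters.
\end{proof}

\appendix

\section{Equilibrium estimates for critical sequences}

We view $\pi_N$ as a conditioned Gaussian measure, as is classical for spherical models~\cite{BK}. For the unspiked Airy case, compare~\cite{DH}.

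\begin{lemma}\label{lem:equilibrium}
For a critical sequence, the densities $p_n$ are continuous and positive, and the following hold.
\begin{enumerate}
\item[(a)] For all real $\phi_i$, $\ \pi_N[(\sum_i\phi_i(x_i^2-1/a_i))^2]\le C\sum_i\phi_i^2a_i^{-2}$. Also $\pi_N[\|x\|^2+\|x\|^{-4}]\le C$.
\item[(b)] Under $\pi_N$, we have $(x_i)_{i\in I}\Rightarrow\pi_\infty$ and $\iota_N(x)\Rightarrow\hat\pi$.
\item[(c)] The measure $\hat\pi$ has full support in $\B$, and $\hat\pi(\{0\})=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J\subset\{1,\dots,N\}$ be the set of odd indices, the set of even indices, or $\{i>n\}$ for a fixed $n\ge0$. Split $J$ into six arithmetic progressions with difference at most $12$. The $a_i$ are nondecreasing, and $\sigma^2+\sum_{i>m}\sa_i^{-2}>0$ for every $m$ by~\eqref{eq:nondeg}. So the sum of $a_i^{-2}$ over each progression is bounded below, and
\begin{equation}\label{eq:product}
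\prod_{i\in J}(1+sa_i^{-2})\ge(1+cs)^6\qquad(s\ge0),
\end{equation}
where $c$ may depend on $n$.

Let $p_J^N$ be the density of $\sum_{i\in J}(\xi_i^2-1)/a_i$. Its Fourier transform has modulus $\prod_{J}(1+4s^2a_i^{-2})^{-1/4}\le(1+cs^2)^{-3/2}$. Hence $p_J^N$ is continuous and bounded uniformly in $N$. By~\eqref{eq:tails}, Lindeberg's theorem and Fourier inversion, $p^N_{\{i>n\}}\to p_n$ uniformly.

If $\sigma>0$, then $p_n$ is a Gaussian convolution, so it is positive. If $\sigma=0$, then $\sum\sa_i^{-1}=\infty$, so $\sum_{i>n+1}(\xi_i^2-1)/\sa_i$ is unbounded below. The remaining summand has a positive continuous density on a right half-line. So $p_n$ is positive in this case too.

The measure $\pi_N$ is the law of $(\xi_i/\sqrt{a_i})$ conditioned on $\sum_i(\xi_i^2-1)/a_i=0$. Its marginal on the complement of $J$ therefore has density
\[
p_J^N\Big(-\sum_{i\notin J}(x_i^2-1/a_i)\Big)\Big/p^N_{\{i>0\}}(0)
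\]
with respect to the Gaussian marginal. In particular the odd and even marginals have bounded densities. Splitting sums into their odd and even parts proves the first bound in (a) and the bound on $\pi_N[\|x\|^2]$. Keeping only the odd coordinates and using~\eqref{eq:product}, we get
\[
\pi_N[\|x\|^{-4}]=\int_0^\infty s\,\pi_N[e^{-s\|x\|^2}]\,ds\le C\int_0^\infty s(1+cs)^{-3}ds\le C .
\]

The choice $J=\{i>n\}$ shows that the marginals converge to~\eqref{eq:piinfty}. By (a) and~\eqref{eq:tails}, $\sum_{i>n}x_i^2/a_i\to\sigma^2$ in probability as $N\to\infty$ and then $n\uparrow$. So $\|x\|^2$ converges, jointly with the coordinates, to $S(x)\in(0,\infty)$. This proves (b).

Since $x_1$ has a density, $\hat\pi(\{0\})=0$. For full support, fix $n\in I$ and $e\in\R^n$ with $0<|e|<1$. We must show that $e$ lies in the support of $(\iota(x)_i)_{i\le n}$. Put $S_m=\sigma^2+\sum_{i>m}x_i^2/\sa_i$, which is almost surely positive.

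If $\sigma>0$, then~\eqref{eq:piinfty} shows that $\pi_\infty$ has density proportional to $\exp(-\lim_{n\uparrow}Q_n^2/(4\sigma^2))$ with respect to the Gaussian product measure. The two measures are therefore equivalent. Under the product measure, $(x_i)_{i\le n}$ has full support and is independent of $S_n$. For fixed $S_n$, the map $(x_i)_{i\le n}\mapsto(\iota(x)_i)_{i\le n}$ is a homeomorphism onto the open unit ball, which gives the claim.

If $\sigma=0$, put $s_m^2=\sum_{i\le m}x_i^2$. By (a) and (b) the variables $Q_m$ are tight, so $s_m\to\infty$ in probability. Since $S_m\le S$, we can choose $m>n$ such that
\[
(1+\sa_nS_m/s_m^2)^{-1/2}>|e|
\]
with positive probability. Condition on $s_m$ and $(x_i)_{i>m}$ in this event. By~\eqref{eq:piinfty}, $(x_i)_{i\le m}$ then has a positive density on the sphere of radius $s_m$. Move along the quarter circle from the $m$th axis to the direction of $(\sqrt{\sa_i}\,e_i)_{i\le n}$. Along this arc, $(\iota(x)_i)_{i\le n}$ is a nonnegative multiple of $e$, and its length varies continuously from $0$ to more than $|e|$. So it passes through $e$.
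\end{proof}

\section{Counting eigenvalues near the edge}\label{app:count}

We transfer GUE estimates to the GOE by interlacing, a method used for example in~\cite{Dal}.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The three counting functions differ by at most two, so it suffices to treat $G$. Let $\cN^U$ be the counting function of a GUE matrix with the same off-diagonal variance. We use the following facts.
\begin{itemize}
\item By~\cite{GT}, $\sup_s|\E\cN^U(s)-\bar\cN(s)|\le C$.
\item By~\cite[Lemma 2.3]{Gus}, $\Var\cN^U(s)\sim\frac1{2\pi^2}\log\bar\cN(s)$ along any sequence $s=s_N\to\infty$ with $s\le2N^{2/3}$. Also $\Var\cN^U\le\E\cN^U$, since the GUE spectrum is determinantal. With the symmetry of the spectrum, this gives $\Var\cN^U\le C\log(2+\bar\cN)$ for all $s$.
\item By~\cite{FR}, the even-ranked points in the union of independent GOE spectra of sizes $N$ and $N+1$, with the same entry variances, form a GUE spectrum of size $N$. So $\cN^U$ has the law of $\lfloor(\cN+\cN')/2\rfloor$, where $\cN'$ counts the larger GOE.
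\end{itemize}
Cauchy interlacing gives $0\le\E\cN'-\E\cN\le1$. Combining these facts,
\[
\E\big(\cN(s)-\bar\cN(s)\big)^2\le C\log\big(2+\bar\cN(s)\big).
\]
Choose $s_k\in[0,4N^{2/3}]$ with $\bar\cN(s_k)=k^{3/2}\wedge N$, for $0\le k\le\lceil N^{2/3}\rceil$. By Chebyshev's inequality, the probability that $|\cN(s_k)-\bar\cN(s_k)|>K(1+k)^{3/5}$ for some $k$ is at most $C/K^2$. Both functions are monotone with values in $[0,N]$, and $\bar\cN(s_{k+1})-\bar\cN(s_k)\le C(1+k)^{1/2}$. Off that event, and for $K\ge1$, we therefore have $|\cN-\bar\cN|\le CK(1+\bar\cN)^{2/5}$ everywhere. Finally $\bar\cN(s)\le s_+^{3/2}$.
\end{proof}

\section{The two ends of the window}

\begin{proof}[Proof of Proposition~\ref{prop:ends}]
Let $U_b(x)=(x^2-b)^2/4$. From any starting point, the mean time for~\eqref{eq:quartic} to hit zero is at most
\[
\Theta(b)=\iint_{0<x<y}e^{U_b(x)-U_b(y)}\,dx\,dy<\infty .
\]
Drive two copies $x\ge x'$ by opposite noises until they meet. With $y=(x-x')/2$ and $\bar x=(x+x')/2$,
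\begin{equation}\label{eq:reflect}
dy=\big((b-3\bar x^2)y-y^3\big)dt+\sqrt2\,dB .
\end{equation}
Comparison with~\eqref{eq:quartic} and Markov's inequality give $\tau_b^\all\le4\Theta(b)$. By dominated convergence, $\Theta(b)\to0$ as $b\to-\infty$. For $b\ge1$, rescale by $\sqrt b$ and use that $U_1(x)-U_1(y)\le1/4$ for $0<x<y$. This gives $\Theta(b)\le b\,e^{(b^2-1)/4}\Theta(1)$.

For the matching lower bound, the test function $\max\{-1,\min\{x,1\}\}$ shows that the spectral gap is at most
\[
\nu_b(|x|\le1)/\nu_b(|x|>1)=e^{-b^2/4+O(b)} .
\]
By~\eqref{eq:gap}, $\tau_b^\all\ge e^{b^2/4-O(b)}$.

For even initial laws it suffices to couple two copies of $|x_t|$, which is~\eqref{eq:quartic} reflected at zero. Let $b\to\infty$. For $0<y<x<0.95\sqrt b$ we have $U_b(y)-U_b(x)\ge cbx(x-y)$. So the mean time to reach $[0.95\sqrt b,\infty)$ is at most
\[
\iint_{0<y<x<0.95\sqrt b}e^{U_b(x)-U_b(y)}\,dy\,dx\le\int_0^{\sqrt b}\min\Big\{x,\frac C{bx}\Big\}dx\le\frac{C\log b}b .
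\]
The drift is nonnegative on $[0,\sqrt b]$. Hence, with probability $1-o(1)$, the process then stays above $0.9\sqrt b$ for one unit of time. Run the two copies independently until both have reached $[0.95\sqrt b,\infty)$, and with opposite noises afterwards. While both exceed $0.9\sqrt b$, we have $b-3\bar x^2\le-b$ in~\eqref{eq:reflect}. Since $\Theta(-b)\to0$, the copies meet by any fixed positive time with probability $1-o(1)$, uniformly in their starting points. Thus $\tau_b^\sym\to0$.
\end{proof}

\end{document}
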